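# Risk management without regulatory capital arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines which risk constraints an expected utility maximizer never meets by deepening losses in bad states to pay for gains in better ones. The market is complete, the probability space is atomless, and terminal wealth is nonnegative. A constraint is any monotone, closed acceptance set satisfying a truncation condition. Neither convexity nor law invariance is assumed. We prove a dichotomy. If the constraint respects second-order stochastic dominance under the *pricing* measure, every investor who can comply has an optimal portfolio, and no optimal portfolio involves such "regulatory capital arbitrage." Otherwise, there are a utility, a belief, and an initial wealth for which all nearly optimal portfolios do. For constraints that are law invariant under the *physical* measure, we prove an impossibility theorem. Given a market with an atomless pricing kernel, every such constraint other than a hard floor fails, in arbitrarily close markets, for some investor with correct beliefs.

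**KEYWORDS**

expected shortfall, portfolio selection, pricing measure, regulatory capital arbitrage, stochastic dominance, weighted value-at-risk

## 1 | INTRODUCTION

A risk limit is meant to make an institution safer, but the institution reoptimizes once the limit is imposed. Basak and Shapiro (2001) showed that an investor under a value-at-risk (VaR) limit loses more in the worst states than he would without it. Regulators have since moved to expected shortfall (ES), and Wei (2018) showed that ES has the same defect. Following Jones (2000), he called it regulatory capital arbitrage. Within the weighted VaR (WVaR) class of He, Jin, and Zhou (2015), he gave one sufficient condition for the defect and another for endogenous portfolio insurance, and he recommended the Wang (2000) and beta distortion measures. The underlying question remained open: among all the constraints that a regulator could impose, which are free of the defect?

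We answer this question in a complete market on an atomless probability space, with nonnegative terminal wealth. A *rule* is any monotone, closed set of payoffs satisfying a truncation condition. Regulatory capital arbitrage occurs when the investor, relative to his unconstrained choice, has less in some bad states and more in some better states. This definition compares payoffs state by state and favors no probability measure.

Our first result, Theorem 4.1, shows that one measure is singled out nevertheless. Call a rule *put-monotone* if, whenever it accepts a payoff, it accepts every payoff on which put options cost no more at any strike. Under such a rule, every investor who can comply has an optimum, and the optimum lies between his unconstrained payoff and a constant. Every other rule backfires for some utility, belief, and wealth: all nearly optimal payoffs involve arbitrage and raise the price of a put. Thus a convex rule works for all investors exactly when it is law invariant under the pricing measure.

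Our second result, Theorem 4.4, concerns rules that depend only on the physical distribution of wealth. Start from any atomless pricing kernel. Unless the rule is a hard floor, an arbitrarily small change of the kernel makes it backfire on some investor with correct beliefs. The failure occurs arbitrarily close to the worst outcome that the rule tolerates. In particular, the protection given by the Wang and beta measures is not robust.

We also return to a fixed atomless kernel and correct beliefs. Among WVaR limits with bounded risk reduction per cost for gains, the ones that work are exactly those whose risk reduction per cost is nonincreasing from bad states to good (Theorem 5.1).

The closest precedent for our positive result is the limited expected loss constraint of Basak and Shapiro (2001), which caps the price of one put. Gu, Steffensen, and Zheng (2021) compare it with its physical counterpart. Put prices as measures of insolvency risk go back to Merton (1977) and Jarrow (2002). Risk measures consistent with second-order dominance are studied by Mao and Wang (2020). In mean–variance models of banking, Kim and Santomero (1988) and Rochet (1992) show that risk weights should be tied to market risk premia. Our characterization can be read as a nonparametric counterpart of that principle.

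Other recent work applies different criteria. Armstrong and Brigo (2019) ask whether a limit restrains an investor with S-shaped utility. Herdegen and Khan (2022) show that, among coherent risk measures, only the worst-case measure keeps mean–risk problems well posed in all arbitrage-free markets. Herdegen, Khan, and Munari (2024) characterize sensitivity to large losses. Blier-Wong and Lauzier (2026) show that constraints respecting the convex order under the physical measure preserve comonotonic risk sharing. These criteria do not compare regulated and unregulated wealth state by state.

The main technical step is necessity. We construct investors who are almost indifferent to undoing a given risk-reducing transfer, but who find risk-reducing moves costly. A rule that does not backfire on them must accept the transfer. Repeated transfers then generate the whole dominance order, by an idea of Cherny and Grigoriev (2007). For a rule that ignores prices, each transfer can be made at slightly unfavorable prices, and repetition reduces the rule to a floor.

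As in Wei (2018), prices are exogenous and the constraint is imposed once, on terminal wealth. Our negative results construct an investor for whom a rule fails. They do not assert that it fails for every investor.

Section 2 introduces rules and Section 3 the model. Section 4 states the main theorems, Section 5 gives further properties, and Section 6 concludes. Appendix A constructs the test investors, and Appendix B contains the remaining proofs.

## 2 | RISK MEASURES

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless. A *pricing kernel* is a random variable $\xi>0$ with $\mathbb E\xi=1$. It defines the pricing measure $d\mathbb Q=\xi\,d\mathbb P$. Payoffs are elements of $L:=L^1_+(\mathbb Q)$, and $\|\cdot\|$ is the $L^1(\mathbb Q)$ norm. Relations between random variables hold almost surely. We write $G^{\mathbb P}_X$ and $G^{\mathbb Q}_X$ for the right-continuous quantile functions of $X$.

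**Definition 2.1.** *A rule is a nonempty set $\mathcal A\subset L$ with the following properties.*

- R1 *Monotonicity: if $X\in\mathcal A$, $Z\in L$, and $Z\ge X$, then $Z\in\mathcal A$.*
- R2 *Closedness: $\mathcal A$ is closed in $L$.*
- R3 *Truncation: if $X\in\mathcal A$ and $r>0$, then $(X\wedge K)+r\in\mathcal A$ for some $K>0$.*

If $\rho$ is monotone, translation invariant, and truncation continuous, as in Wei (2018), then $\{X\in L:\rho(X)\le-c\}$ satisfies R1 and R3. It satisfies R2 when $\rho$ is lower semicontinuous on $L$. A *floor* is a rule of the form $\{X\in L:X\ge c\}$ with $c\ge0$.

### 2.1 | Statistical rules and WVaR

A rule is *statistical* if membership of $X\in L$ depends only on the $\mathbb P$-law of $X$. Given $c>0$ and a probability measure $\Phi$ on $[0,1)$, the WVaR limit is

$$\mathcal A_\Phi:=\Big\{X\in L:\int_{[0,1)}G^{\mathbb P}_X\,d\Phi\ge c\Big\}.$$

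A point mass at $\alpha$ gives $\mathrm{VaR}_\alpha$, and the uniform law on $[0,\alpha]$ gives $\mathrm{ES}_\alpha$. Set

$$w(z):=\int_0^zG^{\mathbb P}_\xi(1-s)\,ds,\qquad q(z):=w'(z+),\qquad K_\Phi:=\sup_{0\le z<1}\frac{\Phi([z,1))}{1-w(z)}.$$

The last ratio is Wei's *risk reduction per cost* of the states $[z,1)$. In his model, $K_\Phi=\infty$ implies that no optimum exists whenever the unconstrained optimum violates the limit (Wei, 2018, Theorem 4.7).

**Lemma 2.2.** *If $K_\Phi<\infty$, then $\mathcal A_\Phi$ is a rule.*

### 2.2 | Put-monotone rules

Let $\mathrm{Put}_X(k):=\mathbb E^{\mathbb Q}(k-X)^+$. This is the price of guaranteeing debt of face value $k$ backed by assets $X$. Write $Z\succeq X$ if $\mathrm{Put}_Z(k)\le\mathrm{Put}_X(k)$ for all $k$. This is second-order stochastic dominance under $\mathbb Q$. It is equivalent (Föllmer & Schied, 2016, Section 2.4) to

$$\int_0^sG^{\mathbb Q}_Z(t)\,dt\ge\int_0^sG^{\mathbb Q}_X(t)\,dt\quad\text{for all }s\in[0,1].\tag{2.1}$$

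**Definition 2.3.** *A rule $\mathcal A$ is put-monotone if $X\in\mathcal A$ and $Z\succeq X$ imply $Z\in\mathcal A$.*

Examples include floors, caps on put prices, and ES limits computed under $\mathbb Q$. Finite unions of these are also put-monotone, so such a rule need not be convex.

## 3 | MODEL

### 3.1 | Market

The market is complete, as in the Brownian model of Wei (2018). Every $X\in L$ can be replicated at the price $\mathbb E^{\mathbb Q}X$, quoted in units of the zero-coupon bond maturing at the horizon. We identify a market with its pricing kernel.

### 3.2 | Benchmark agent

An *agent* consists of a utility $u$, a belief $\tilde{\mathbb P}\sim\mathbb Q$, and an initial wealth $x>0$. Put $\eta:=d\mathbb Q/d\tilde{\mathbb P}$ and $U(X):=\tilde{\mathbb E}\,u(X)$, where $u(0):=u(0+)$. The belief is correct if $\tilde{\mathbb P}=\mathbb P$, in which case $\eta=\xi$. Every agent satisfies the following assumption.

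**Assumption 3.1.** *The function $u:(0,\infty)\to\mathbb R$ is twice continuously differentiable, strictly increasing, and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$. With $I:=(u')^{-1}$, both $\mathbb E^{\mathbb Q}I(\lambda\eta)$ and $\tilde{\mathbb E}|u(I(\lambda\eta))|$ are finite for all $\lambda>0$.*

Without regulation, the agent chooses his *benchmark* $Y=I(\lambda_0\eta)$, where $\lambda_0$ solves $\mathbb E^{\mathbb Q}Y=x$.

### 3.3 | Regulatory capital arbitrage

Under a rule $\mathcal A$, the agent solves

$$\max_X\;U(X)\quad\text{subject to}\quad\mathbb E^{\mathbb Q}X\le x,\quad X\in\mathcal A.\tag{3.1}$$

A payoff is *admissible* if it satisfies both constraints. The agent *can comply* if some admissible payoff has $U>-\infty$. For such an agent, a solution of (3.1) is a *response*. An admissible payoff is *$\delta$-optimal* if its utility is within $\delta$ of the supremum. By R1, every response has price $x$.

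**Definition 3.2.** *A payoff $Z$ is a regulatory capital arbitrage at level $k$ if*

$$\mathbb Q(Z<Y<k)>0\quad\text{and}\quad\mathbb Q(Z>Y>k)>0.$$

Only the null sets of $\mathbb Q$ enter this definition. In Wei (2018, Proposition 5.4), the kernel is unbounded and the response satisfies $Z<Y$ whenever $\xi$ is large. Such a response is an arbitrage at every sufficiently small level $k>0$. Definition 3.2 also detects the same trade at intermediate levels of wealth.

**Definition 3.3.** *Consider an agent who can comply with $\mathcal A$.*

1. *The rule is sound for him if he has a response and no response is a regulatory capital arbitrage at any level.*
2. *The rule backfires on him at level $k$ if, for some $\delta>0$, every $\delta$-optimal payoff $Z$ is a regulatory capital arbitrage at level $k$ and satisfies $\mathrm{Put}_Z(k)\ge\mathrm{Put}_Y(k)+\delta$.*

Backfiring excludes soundness. Because it concerns all nearly optimal payoffs, it does not depend on whether the supremum in (3.1) is attained.

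## 4 | SOLUTION

### 4.1 | Characterization of sound rules

**Theorem 4.1.** *Let $\mathcal A$ be a rule.*

1. *If $\mathcal A$ is put-monotone, then it is sound for every agent who can comply. For each response $Z$ there is a constant $k$ such that*
$$Y\wedge k\le Z\le Y\vee k,\tag{4.1}$$
*and $Z\succeq Y$.*
2. *If $\mathcal A$ is not put-monotone, then it backfires on some agent. For any $\varepsilon>0$, this agent can be chosen with bounded utility and $e^{-\varepsilon}\le\eta\le e^{\varepsilon}$.*

By (4.1), a put-monotone rule acts as insurance. It moves wealth toward a constant in every state and does not raise the price of any debt guarantee. Every other rule raises the price of some guarantee for some agent.

**Corollary 4.2.** *A convex rule is sound for all agents who can comply if and only if it is law invariant under $\mathbb Q$.*

### 4.2 | Impossibility for statistical rules

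**Corollary 4.3.** *Suppose $\mathbb Q\ne\mathbb P$. A statistical rule is sound for all agents who can comply if and only if it is a floor.*

This corollary allows agents who disagree with the regulator about $\mathbb P$. The next theorem needs no disagreement.

**Theorem 4.4.** *Let $\xi_0$ be an atomless pricing kernel, and let $\mathcal A$ be a statistical rule in that market which is not a floor. Put*

$$c_*:=\inf\{\operatorname{ess\,inf}X:X\in\mathcal A\}.$$

*For every $\varepsilon>0$ and $k_0>c_*$, there is a pricing kernel $\xi$ with $e^{-\varepsilon}\le\xi/\xi_0\le e^{\varepsilon}$ in whose market $\mathcal A$ backfires, at a level $k<k_0$, on an agent with belief $\mathbb P$.*

**Remark 4.5.** These markets share the same space $L$ and the same topology, so $\mathcal A$ is a rule in each. The kernel constructed in the proof has two atoms. Floors must be excluded because they are put-monotone in every market. For VaR, ES, and the Wang and beta measures, $c_*=0$, so the level $k$ can be taken arbitrarily close to zero wealth.

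The mechanism is as follows. A rule that does not backfire must accept small transfers from better to worse states at market prices. A statistical rule must do so in all nearby markets at once. Valued at the original prices, each transfer can therefore be made to lose a fixed fraction of the amount moved. Passing wealth down a long chain of states destroys almost all of it, while the payoff stays acceptable. Acceptability can then depend only on the worst outcome.

## 5 | PROPERTIES

In Sections 5.1 and 5.2, $\xi$ is atomless. Then $V:=1-F_\xi(\xi)$ is uniform under $\mathbb P$, the function $q$ is strictly decreasing, $\xi=q(V)$, and $w(V)$ is uniform under $\mathbb Q$. A payoff is *efficient* if it is a nondecreasing function of $V$.

### 5.1 | WVaR with a known market and correct beliefs

Let $g(s):=\Phi([0,w^{-1}(s)])$ for $s\in[0,1]$.

**Theorem 5.1.** *Let $\xi$ be atomless, $c>0$, and $K_\Phi<\infty$. Then $\mathcal A_\Phi$ is sound for every agent with belief $\mathbb P$ who can comply if and only if $g$ is concave. In that case, $\mathcal A_\Phi$ has the same efficient members as the put-monotone rule $\{X\in L:\int G^{\mathbb Q}_X\,dg\ge c\}$.*

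Here $dg$ is the probability measure with distribution function $g$. Concavity means that $\Phi$ has a density $\phi$ on $(0,1)$ for which the local risk reduction per cost $\phi/q$ is nonincreasing. VaR and ES never satisfy this condition.

**Example 5.2.** Let $\ln\xi$ be normal with variance $\sigma^2>0$, and let $\mathcal N$ be the standard normal distribution function. Then $w(z)=\mathcal N(\mathcal N^{-1}(z)+\sigma)$.

1. The Wang measure has $\Phi([0,z])=\mathcal N(\mathcal N^{-1}(z)+\sigma_0)$, so $g(s)=\mathcal N(\mathcal N^{-1}(s)+\sigma_0-\sigma)$. If $\sigma\le\sigma_0$, it is sound for correct beliefs in this market. By Theorem 4.4, it backfires in arbitrarily close markets.
2. The beta measure has $\phi(z)\propto z^{a-1}(1-z)^{b-1}$. For $0<a<1<b$ it has $K_\Phi<\infty$ and satisfies Wei's condition for portfolio insurance, whatever $\sigma$ is (Wei, 2018, Propositions 5.1 and 5.5). However, $(\ln(\phi/q))'(1/2)=\sigma\sqrt{2\pi}-2(b-a)$. Hence it is unsound for some agent with correct beliefs when $\sigma>\sqrt{2/\pi}\,(b-a)$.

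### 5.2 | Repairing VaR and ES

**Proposition 5.3.** *Let $\xi$ be atomless, $\alpha\in(0,1)$, and $c>0$. Among the put-monotone rules whose efficient members all satisfy $\mathrm{VaR}_\alpha(X)\le-c$, the largest is*

$$\mathcal A^*:=\Big\{X\in L:\frac1{w(\alpha)}\int_0^{w(\alpha)}G^{\mathbb Q}_X(s)\,ds\ge c\Big\}.$$

*The same holds with $\mathrm{ES}_\alpha$ in place of $\mathrm{VaR}_\alpha$.*

The two measures thus have the same least restrictive repair: ES under the pricing measure, at the level $w(\alpha)$. In Example 5.2, $\alpha=2.5\%$ and $\sigma=0.4$ give $w(\alpha)\approx5.9\%$.

### 5.3 | Nonconcave objectives

The absence of arbitrage extends to limited liability, S-shaped utility, and background risk, provided the benchmark is unique.

**Proposition 5.4.** *Let $v:\Omega\times[0,\infty)\to[-\infty,\infty)$ be measurable, and define $U(X):=\mathbb E^{\mathbb Q}v(\cdot,X)$ on the payoffs for which $v(\cdot,X)$ is integrable. Suppose that $U$ has a unique maximizer $Y$ subject to $\mathbb E^{\mathbb Q}X\le x$. If $\mathcal A$ is put-monotone, then no solution of (3.1) is a regulatory capital arbitrage relative to $Y$.*

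## 6 | CONCLUSIONS

In the complete-market model, a rule prevents regulatory capital arbitrage for all agents exactly when it respects second-order dominance under the pricing measure. Changing the weights on physical quantiles can succeed in one known market with correct beliefs. No statistical rule except a floor succeeds throughout a neighborhood of an atomless kernel. A regulator who wants this protection without imposing a floor must let the constraint depend on prices.

For one fixed market and correct beliefs, our characterization is limited to WVaR. Incomplete markets and the effect of put-monotone rules on equilibrium prices are not treated here.

## REFERENCES

Armstrong, J., & Brigo, D. (2019). Risk managing tail-risk seekers: VaR and expected shortfall vs S-shaped utility. *Journal of Banking & Finance*, *101*, 122–135.

Basak, S., & Shapiro, A. (2001). Value-at-risk-based risk management: Optimal policies and asset prices. *Review of Financial Studies*, *14*(2), 371–405.

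Blier-Wong, C., & Lauzier, J.-G. (2026). *Comonotonic improvement under feasibility constraints*. arXiv:2604.24546.

Cherny, A. S., & Grigoriev, P. G. (2007). Dilatation monotone risk measures are law invariant. *Finance and Stochastics*, *11*(2), 291–298.

Föllmer, H., & Schied, A. (2016). *Stochastic finance* (4th ed.). Berlin: De Gruyter.

Gu, J.-W., Steffensen, M., & Zheng, H. (2021). A note on P- vs. Q-expected loss portfolio constraints. *Quantitative Finance*, *21*(2), 263–270.

He, X. D., Jin, H., & Zhou, X. Y. (2015). Dynamic portfolio choice when risk is measured by weighted VaR. *Mathematics of Operations Research*, *40*(3), 773–796.

Herdegen, M., & Khan, N. (2022). Mean-ρ portfolio selection and ρ-arbitrage for coherent risk measures. *Mathematical Finance*, *32*(1), 226–272.

Herdegen, M., Khan, N., & Munari, C. (2024). *Risk, utility and sensitivity to large losses*. arXiv:2405.12154.

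Jarrow, R. (2002). Put option premiums and coherent risk measures. *Mathematical Finance*, *12*(2), 135–142.

Jin, H., & Zhou, X. Y. (2008). Behavioral portfolio selection in continuous time. *Mathematical Finance*, *18*(3), 385–426.

Jones, D. (2000). Emerging problems with the Basel Capital Accord: Regulatory capital arbitrage and related issues. *Journal of Banking & Finance*, *24*(1), 35–58.

Kim, D., & Santomero, A. M. (1988). Risk in banking and capital regulation. *Journal of Finance*, *43*(5), 1219–1233.

Liebrich, F.-B. (2024). Are reference measures of law-invariant functionals unique? *Insurance: Mathematics and Economics*, *118*, 129–141.

Mao, T., & Wang, R. (2020). Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics*, *11*(1), 169–200.

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of majorization and its applications* (2nd ed.). New York: Springer.

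Merton, R. C. (1977). An analytic derivation of the cost of deposit insurance and loan guarantees. *Journal of Banking & Finance*, *1*(1), 3–11.

Rochet, J.-C. (1992). Capital requirements and the behaviour of commercial banks. *European Economic Review*, *36*(5), 1137–1170.

Rogers, L. C. G. (2009). Optimal and robust contracts for a risk-constrained principal. *Mathematics and Financial Economics*, *2*(3), 151–171.

Wang, S. S. (2000). A class of distortion operators for pricing financial and insurance risks. *Journal of Risk and Insurance*, *67*(1), 15–36.

Wei, P. (2018). Risk management with weighted VaR. *Mathematical Finance*, *28*, 1020–1060.

## APPENDIX A: TEST AGENTS

We use two standard facts (Föllmer & Schied, 2016, Appendix A.3). On an atomless space, every random variable is a nondecreasing function of some uniform variable. Also, the Hardy–Littlewood inequality holds: for given marginal laws, the expectation of a product is smallest when the factors are oppositely ordered.

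**Lemma A.1.** *If $X,Z\in L$ have the same price and $X\wedge k\le Z\le X\vee k$ for a constant $k$, then $Z\succeq X$.*

*Proof of Lemma A.1.* For $t\le k$ we have $(t-Z)^+\le(t-X)^+$. For $t>k$ we have $(Z-t)^+\le(X-t)^+$, and put–call parity applies. □

Fix an agent and $\lambda>0$, and put $Y_\lambda:=I(\lambda\eta)$. For $z\ge0$, define

$$\Delta_\lambda(z):=\int_z^{Y_\lambda}(u'(t)-\lambda\eta)\,dt=\int_{\lambda\eta}^\infty(I(y)-z)^+dy+\int_0^{\lambda\eta}(z-I(y))^+dy.\tag{A.1}$$

The second equality follows from Fubini's theorem. The function $\Delta_\lambda$ is continuous with values in $[0,\infty]$, strictly decreasing below $Y_\lambda$, and strictly increasing above it. For $Z\in L$, taking expectations gives

$$U(Y_\lambda)-U(Z)=\lambda\,\mathbb E^{\mathbb Q}[Y_\lambda-Z]+\tilde{\mathbb E}\,\Delta_\lambda(Z).\tag{A.2}$$

Let $\psi(y):=y^{-1/2}e^{-y}$. Let $\mathcal H$ consist of the functions $h=f+t\psi$, where $t>0$ and $f\ge0$ is smooth, bounded, nonincreasing, and zero for large arguments. Each $h\in\mathcal H$ is an integrable bijection of $(0,\infty)$, with $h'<0$ and $h(y)\le C(1+y^{-1/2})$. The utility

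$$u_h(z):=\int_0^zh^{-1}(t)\,dt$$

is bounded and has $I=h$. It satisfies Assumption 3.1 for every belief, because $\mathbb E^{\mathbb Q}\eta^{-1/2}\le(\mathbb E^{\mathbb Q}\eta^{-1})^{1/2}=1$.

The next lemma underlies both main theorems.

**Lemma A.2.** *Fix a market, a rule $\mathcal A$, and a belief $\tilde{\mathbb P}$. Let $h:(0,\infty)\to(0,\infty)$ be nonincreasing with finitely many values, and let $J:=[h(\eta+),h(\eta-)]$. Let $k$ be a constant with $k\notin J$ a.s., and let $Y$ be the point of $J$ closest to $k$. Suppose that some $X\in\mathcal A$ satisfies $X\in J$ and $\mathbb E^{\mathbb Q}X=\mathbb E^{\mathbb Q}Y$.*

*If $Y\notin\mathcal A$, then $\mathcal A$ backfires at level $k$ on an agent with belief $\tilde{\mathbb P}$ and bounded utility.*

*Proof of Lemma A.2.* Put $x:=\mathbb E^{\mathbb Q}Y$ and $d:=\inf_{Z\in\mathcal A}\|Z-Y\|$. By R2, $d>0$.

*Step 1: the agents.* At each jump $y$, redefine $h(y)$ to be an endpoint of $[h(y+),h(y-)]$ closest to $k$. Then $Y=h(\eta)$, and $h$ is a positive combination of the constant $1$ and indicators of intervals $(0,y)$ or $(0,y]$.

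Smooth each indicator over an interval of length $1/n$ on the side of $y$ that preserves its value at $y$. Cut off the constant smoothly beyond $n$. This gives smooth, nonincreasing functions $f_n$, vanishing for large arguments, such that

$$0\le f_n\le\max h,\qquad f_n\to h\ \text{pointwise},\qquad\int_0^\infty(f_n-h)^+dy\to0.$$

Set

$$t_n:=\frac1n+\frac{(x-\mathbb E^{\mathbb Q}f_n(\eta))^+}{\mathbb E^{\mathbb Q}\psi(\eta)},\qquad h_n:=f_n+t_n\psi\in\mathcal H.$$

Then $t_n\to0$. The payoffs $Y_n:=h_n(\eta)$ converge to $Y$ in $L$, and $x_n:=\mathbb E^{\mathbb Q}Y_n\ge x$. The agent $(u_{h_n},\tilde{\mathbb P},x_n)$ has benchmark $Y_n$, with $\lambda_0=1$, and can comply by choosing $X$. Write $\Delta^n$ for his function (A.1) with $\lambda=1$.

*Step 2: nearly optimal payoffs lose little utility.* Since $X\in J$, we have $h(y)\le X$ for $y>\eta$ and $h(y)\ge X$ for $y<\eta$. Therefore

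$$\tilde{\mathbb E}\,\Delta^n(X)\le\int_0^\infty(h_n-h)^+dy+\int_0^\infty(h-h_n)^+\,\tilde{\mathbb P}(\eta>y)\,dy\to0.$$

The second integral tends to zero by dominated convergence, since $\tilde{\mathbb E}\eta=1$.

Let $Z_n$ be any $1/n$-optimal payoff for the $n$th agent. Comparing it with $X$ through (A.2) gives

$$(x_n-\mathbb E^{\mathbb Q}Z_n)+\tilde{\mathbb E}\,\Delta^n(Z_n)\le(x_n-x)+\tilde{\mathbb E}\,\Delta^n(X)+\frac1n\to0.$$

Both terms on the left are nonnegative. Hence $\mathbb E^{\mathbb Q}Z_n\to x$ and $\tilde{\mathbb E}\,\Delta^n(Z_n)\to0$.

*Step 3: they approach $J$.* Let $W_n$ be the point of $J$ closest to $Z_n$, and fix $r>0$. On $\{|Z_n-W_n|>r\}$, (A.1) gives

$$\Delta^n(Z_n)\ge\min\Big\{\int_\eta^\infty(h_n(y)-h(\eta+)+r)^+dy,\ \int_0^\eta(h(\eta-)+r-h_n(y))^+dy\Big\}.$$

By Fatou's lemma, the right side has a strictly positive lower limit almost surely. Thus $Z_n-W_n\to0$ in probability.

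By (A.1) we also have $\Delta^n(z)\ge\frac\eta2\big(z-h_n(\eta/2)\big)^+$. Hence $\mathbb E^{\mathbb Q}(Z_n-h_n(\eta/2))^+\to0$. The variables $h_n(\eta/2)$ are dominated by the $\mathbb Q$-integrable variable $C(1+\eta^{-1/2})$, so $(Z_n)$ is uniformly integrable. As $W_n\le\max h$, it follows that $\|Z_n-W_n\|\to0$.

*Step 4: they are arbitrages.* By the choice of $Y$, we have $W_n\le Y$ on $\{Y<k\}$ and $W_n\ge Y$ on $\{Y>k\}$. Put

$$m_n:=\mathbb E^{\mathbb Q}[(Y-W_n)\mathbf 1_{Y<k}],\qquad m_n':=\mathbb E^{\mathbb Q}[(W_n-Y)\mathbf 1_{Y>k}].$$

Then $m_n'-m_n=\mathbb E^{\mathbb Q}W_n-x\to0$, and $m_n+m_n'=\|W_n-Y\|\ge d-o(1)$. Both sequences therefore have lower limit at least $d/2$. Since $Y\ne k$, $\|Y_n-Y\|\to0$, $\|Z_n-W_n\|\to0$, and $W_n$ is uniformly bounded,

$$\begin{aligned}
\mathbb E^{\mathbb Q}[(Y_n-Z_n)\mathbf 1_{Y_n<k}]&=m_n+o(1),\\
\mathbb E^{\mathbb Q}[(Z_n-Y_n)\mathbf 1_{Y_n>k}]&=m_n'+o(1),\\
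\mathrm{Put}_{Z_n}(k)-\mathrm{Put}_{Y_n}(k)&=m_n+o(1).
\end{aligned}$$

For large $n$, $Z_n$ is thus an arbitrage at level $k$ and raises the put price by at least $1/n$. The sequence $(Z_n)$ was arbitrary. Hence, for some $n$, every $1/n$-optimal payoff has both properties. □

## APPENDIX B: PROOFS

### B.1 Proof of Lemma 2.2

The constant $c$ belongs to $\mathcal A_\Phi$. R1 is clear, and R3 follows from monotone convergence. For $H=G^{\mathbb P}_X$, with $H(0-):=0$, Fubini's theorem gives

$$\int H\,d\Phi=\int_{[0,1)}\Phi([z,1))\,dH(z),\qquad\int_0^1Hq\,dz=\int_{[0,1)}(1-w(z))\,dH(z).\tag{B.1}$$

Together with the Hardy–Littlewood inequality, this yields

$$\int H\,d\Phi\le K_\Phi\int_0^1Hq\,dz,\qquad\int_0^1Hq\,dz\le\mathbb E^{\mathbb Q}X.\tag{B.2}$$

Let $X_n\in\mathcal A_\Phi$ converge to $X$. Applying (B.2) to $(X_n-K)^+$ gives

$$c\le\int(G^{\mathbb P}_{X_n}\wedge K)\,d\Phi+K_\Phi\,\mathbb E^{\mathbb Q}(X_n-K)^+.$$

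Convergence in probability implies $\limsup_nG^{\mathbb P}_{X_n}\le G^{\mathbb P}_X$ everywhere on $[0,1)$. Let $n\to\infty$, using the reverse Fatou lemma, and then let $K\to\infty$. This proves R2. □

### B.2 Proof of Theorem 4.1

#### B.2.1 Existence of a response

Let $\mathcal A$ be put-monotone, and consider an agent who can comply. By R1, there is a maximizing sequence $(X_n)$ with $\mathbb E^{\mathbb Q}X_n=x$.

Choose a $\mathbb Q$-uniform variable $S$ of which $\eta$ is a nonincreasing function. Among events with a given $\mathbb Q$-probability, one of the form $\{S>s\}$ has the largest $\tilde{\mathbb P}$-probability. Replacing $X_n$ by $G^{\mathbb Q}_{X_n}(S)$ therefore does not lower utility. It also preserves price and acceptability, so we make this replacement.

Since $G^{\mathbb Q}_{X_n}(s)\le x/(1-s)$, Helly's theorem gives a subsequence converging a.s. to a nondecreasing function $\hat X$ of $S$. Put $m:=x-\mathbb E^{\mathbb Q}\hat X\ge0$. Fatou's lemma in (A.2) gives

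$$U(\hat X)\ge\lim_nU(X_n)-\lambda m\quad\text{for every }\lambda>0.$$

Hence $U(\hat X)\ge\lim_nU(X_n)$.

Let $e_{n,K}:=x-\mathbb E^{\mathbb Q}[X_n\wedge K]$. The payoff $(X_n\wedge K)+e_{n,K}$ has price $x$ and lies between $X_n$ and the constant $K+e_{n,K}$. By Lemma A.1, it belongs to $\mathcal A$. Letting $n\to\infty$ and then $K\to\infty$, R2 gives $\hat X+m\in\mathcal A$. This payoff is a response.

#### B.2.2 Shape of a response

Let $Z$ be a response. We may assume $Z\ne Y$. As the two payoffs have the same price, both $\{Z>Y\}$ and $\{Z<Y\}$ have positive probability. Let $k_1$ be the essential supremum of $Z$ on the first event, and $k_2$ its essential infimum on the second.

Suppose $k_2<k<k_1$ for some $k$. The events $B:=\{Z<Y\wedge k\}$ and $C:=\{Z>Y\vee k\}$ then have positive probability. Choose $s,t\in(0,1]$ so that

$$Z':=Z+s\,\big((Y\wedge k)-Z\big)\mathbf 1_B-t\,\big(Z-(Y\vee k)\big)\mathbf 1_C$$

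has price $x$. Since $Z'$ lies between $Z$ and $k$, Lemma A.1 gives $Z'\in\mathcal A$. It also lies between $Z$ and $Y$ and differs from $Z$. By (A.2) with $\lambda=\lambda_0$, $U(Z')>U(Z)$, a contradiction.

Thus $k_1\le k_2$, and (4.1) holds with $k=k_1$. Lemma A.1 gives $Z\succeq Y$. An arbitrage at a level $k'$ would require $k_2<k'<k_1$, so there is none. This proves part 1.

#### B.2.3 Necessity

Fix $\varepsilon>0$, and suppose that $\mathcal A$ backfires on no agent with bounded utility and $e^{-\varepsilon}\le\eta\le e^\varepsilon$. We show that $\mathcal A$ is put-monotone. Call a payoff *simple* if it takes finitely many values, all positive. Probabilities and averages in this subsection are under $\mathbb Q$.

*Step 1: averaging.* Let $X\in\mathcal A$ be simple. Let $B,C$ be events of positive probability on each of which $X$ is constant, with the smaller value on $B$. Set

$$X_t:=X+t\,\frac{\mathbf 1_B}{\mathbb Q(B)}-t\,\frac{\mathbf 1_C}{\mathbb Q(C)},\qquad0\le t\le t^*,$$

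where $t^*$ is the time at which the values on $B$ and $C$ meet. There are finitely many times at which one of these two values equals a value of $X$ outside $B\cup C$.

Take $t<t'<t^*$ with no such time strictly between them, and suppose $X_t\in\mathcal A$. Write $a,b$ for the values of $X_t$ on $B,C$, and $a',b'$ for those of $Y:=X_{t'}$. Then $a<a'<b'<b$, and $Y$ has no value in $(a,a')\cup(b',b)$.

Choose the belief with $\eta=Y^{-\gamma}\,\mathbb E^{\mathbb Q}Y^\gamma$, where $\gamma>0$ is so small that $e^{-\varepsilon}\le\eta\le e^\varepsilon$. This variable has finitely many values and is strictly decreasing in $Y$. There is therefore a nonincreasing step function $h$ with $h(\eta)=Y$ that is continuous at every value of $\eta$, with two one-sided exceptions: $h=a$ immediately to the right of $\eta|_B$, and $h=b$ immediately to the left of $\eta|_C$.

The interval $J$ of Lemma A.2 is then $[a,a']$ on $\{Y=a'\}$, $[b',b]$ on $\{Y=b'\}$, and $\{Y\}$ elsewhere. It contains $X_t$. Take $k\in(a',b')$ that is not a value of $Y$. Lemma A.2 gives $X_{t'}\in\mathcal A$.

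Finitely many such steps reach any $t<t^*$, and R2 gives $X_{t^*}\in\mathcal A$. Thus $X$ may be averaged over $B\cup C$. By repetition, $\mathcal A$ contains the conditional expectation of any simple member given any finite partition.

*Step 2: swapping.* That averagings approximate rearrangements is the idea of Cherny and Grigoriev (2007). We give a direct argument.

Let a simple $X\in\mathcal A$ equal $a$ on $B$ and $b$ on $C$, where $B,C$ are disjoint and $\mathbb Q(B)=\mathbb Q(C)$. Split each event into $n$ pieces of equal probability, $B_i$ and $C_j$. Average over $B_i\cup C_j$ for all pairs $(i,j)$ in lexicographic order. The common value after step $(i,j)$ is $a+(b-a)p(i,j)$, where

$$p(i,j)=\tfrac12p(i-1,j)+\tfrac12p(i,j-1),\qquad p(i,0)=0,\quad p(0,j)=1.$$

Hence $p(i,j)$ is the probability that a fair coin shows $i$ heads before $j$ tails. The final values on $B_i$ and $C_j$ correspond to $p(i,n)$ and $p(n,j)$. For each $r>0$, the law of large numbers gives $p(i,n)\to1$ and $p(n,j)\to0$, uniformly for $i,j\le(1-r)n$. By R2, the payoff with the values on $B$ and $C$ exchanged belongs to $\mathcal A$.

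*Step 3: rearranging.* Let $X'$ have the same law as a simple $X\in\mathcal A$, and let $v$ be one of their values. The events $\{X'=v,X\ne v\}$ and $\{X=v,X'\ne v\}$ have equal probability. Split the first according to the value of $X$, split the second into pieces of matching probabilities, and swap. The new payoff equals $v$ exactly where $X'$ does. Repeating this for the other values shows that $X'\in\mathcal A$.

*Step 4: general payoffs.* Let $X\in\mathcal A$, $Z\succeq X$, and $r>0$. By R3 and upward rounding, $\mathcal A$ contains a simple $X'\le X+2r$. Thus $Z':=Z+2r\succeq X'$. Write $X'=G^{\mathbb Q}_{X'}(S)$ and $Z'=G^{\mathbb Q}_{Z'}(S')$ with $S,S'$ uniform.

Let $x_i,z_i$ be the averages of these two quantile functions over $((i-1)/N,i/N]$. By Step 1, the payoff equal to $x_i$ on the $i$th cell of $S$ belongs to $\mathcal A$. Both vectors are nondecreasing, and (2.1) gives $\sum_{i\le j}z_i\ge\sum_{i\le j}x_i$ for all $j$.

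Choose $t$ with $\sum_i(z_i\wedge t)=\sum_ix_i$. The partial-sum inequalities persist for $(z_i\wedge t)$, because its partial sums are affine over the truncated range while those of $(x_i)$ are convex. So $(z_i\wedge t)$ is majorized by $(x_i)$. By the Hardy–Littlewood–Pólya theorem (Marshall, Olkin, & Arnold, 2011, Theorem 2.B.2), there is a doubly stochastic matrix $D$ with

$$\sum_jD_{ij}x_j=z_i\wedge t\le z_i.$$

Split the $i$th cell of $S'$ into pieces of probability $D_{ij}/N$, and assign the value $x_j$ to the $j$th piece. By Step 3, this payoff belongs to $\mathcal A$. Step 1 and R1 then show that the payoff equal to $z_i$ on the $i$th cell of $S'$ belongs to $\mathcal A$. Let $N\to\infty$ and then $r\to0$. By R2, $Z\in\mathcal A$. □

### B.3 Proofs of Corollaries 4.2 and 4.3

By Theorem 4.1, soundness for all agents who can comply is equivalent to put-monotonicity.

*Proof of Corollary 4.2.* A put-monotone rule is $\mathbb Q$-law invariant. Conversely, let $\mathcal A$ be convex and $\mathbb Q$-law invariant. Suppose that $Z\succeq X\in\mathcal A$ but $Z\notin\mathcal A$. Separation gives a bounded $\zeta$ with

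$$\mathbb E^{\mathbb Q}[\zeta Z]<\inf_{X'\in\mathcal A}\mathbb E^{\mathbb Q}[\zeta X'].$$

By R1, $\zeta\ge0$. Write $\zeta=f(S)$ with $f$ nonincreasing and $S$ uniform under $\mathbb Q$. Then $G^{\mathbb Q}_X(S)\in\mathcal A$. However, (2.1) and the Hardy–Littlewood inequality give

$$\mathbb E^{\mathbb Q}[\zeta\,G^{\mathbb Q}_X(S)]=\int_0^1fG^{\mathbb Q}_X\,ds\le\int_0^1fG^{\mathbb Q}_Z\,ds\le\mathbb E^{\mathbb Q}[\zeta Z],$$

a contradiction. □

We record an observation for the next two proofs. Let $c_*$ be as in Theorem 4.4, and let $a>c_*$. By R3, $\mathcal A$ contains a bounded payoff with essential infimum below $a$. By R1, there is an event $B$ with $0<\mathbb P(B)<1$ such that

$$a\mathbf 1_B+M\mathbf 1_{B^c}\in\mathcal A\quad\text{for all large }M.\tag{B.3}$$

Also, $\mathcal A$ is a floor if and only if it contains the constant $c_*$.

*Proof of Corollary 4.3.* Floors are put-monotone. Conversely, a put-monotone statistical rule is law invariant under both $\mathbb P$ and $\mathbb Q$. Such double invariance is studied in general by Liebrich (2024). Here a short argument suffices.

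Fix $a>c_*$ and $M$ as in (B.3). Membership in (B.3) depends only on $t=\mathbb Q(B)$, and by R2 there is a largest such $t>0$. Suppose $t<1$. Since $\mathbb P\ne\mathbb Q$, selecting the states where $\xi$ is smallest gives $B'$ with $t=\mathbb Q(B')<\mathbb P(B')<1$. Selecting those where $\xi$ is largest gives $B''$ with $\mathbb P(B')=\mathbb P(B'')<\mathbb Q(B'')$. Both events satisfy (B.3), which contradicts the maximality of $t$. Hence $a\in\mathcal A$. Let $a\downarrow c_*$. □

### B.4 Proof of Theorem 4.4

Let $\mathbb Q_0$ be the pricing measure of $\xi_0$. Write $\xi_0=q(V)$, with $V$ uniform under $\mathbb P$ and $q$ strictly decreasing. Since $\mathcal A$ is not a floor, $c_*\notin\mathcal A$. By R2, we may lower $k_0$, keeping $k_0>c_*$, so that $k_0\notin\mathcal A$.

Suppose the conclusion fails, and fix $a\in(c_*,k_0)$. By (B.3) and law invariance, there are $\alpha\in(0,1)$ and $M>k_0$ such that

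$$a\mathbf 1_{V<\alpha}+M\mathbf 1_{V\ge\alpha}\in\mathcal A.\tag{B.4}$$

We shall prove that

$$k_0\mathbf 1_{V<\beta}+M\mathbf 1_{V\ge\beta}\in\mathcal A\quad\text{for every }\beta\in(\alpha,1).\tag{B.5}$$

Letting $\beta\uparrow1$ then gives $k_0\in\mathcal A$, a contradiction.

*Step 1: an extremal payoff.* Put $\theta:=e^{-\varepsilon/4}$. Choose points

$$0=z_0<z_1<\dots<z_{m+1}=\beta<z_{m+2}=1$$

with $\alpha=z_j$ for some $j>2$, and let $E_i:=\{z_i\le V<z_{i+1}\}$. Since $\ln q$ is monotone and bounded on $[z_1,\beta]$, we can arrange that $\ln\xi_0$ varies by at most $\varepsilon/2$ on each of $E_1,\dots,E_m$. Adding points between $z_2$ and $\alpha$ increases $j$ and leaves $E_1$ unchanged. We can therefore also arrange that

$$(M-a)\theta^{j-1}<(k_0-a)\,\mathbb Q_0(E_1).\tag{B.6}$$

For a vector $l$ with $a=l_0\le l_1\le\dots\le l_m\le l_{m+1}=M$, let $X_l:=\sum_il_i\mathbf 1_{E_i}$. The set of such vectors with $X_l\in\mathcal A$ is compact by R2 and nonempty by (B.4). Let $l$ minimize

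$$\Pi(l):=\sum_{i=1}^m\theta^i\,\mathbb Q_0(E_i)(l_i-a)$$

over this set. Comparison with (B.4) gives

$$\theta\,\mathbb Q_0(E_1)(l_1-a)\le\Pi(l)\le(M-a)\theta^j.$$

By (B.6), $l_1<k_0$. If $l_1=\dots=l_m$, then (B.5) follows from R1. Otherwise there is an index $1\le i<m$ with $l_1=l_i<l_{i+1}$. We exclude this case.

*Step 2: a nearby market.* Define

$$\bar\xi:=\begin{cases}e^{\varepsilon/2}\,\xi_0&\text{on }\{V<z_i\},\\ e^{\varepsilon/2}\,\mathbb E[\xi_0\mid E_i]&\text{on }E_i,\\ \mathbb E[\xi_0\mid E_{i+1}]&\text{on }E_{i+1},\\ \xi_0&\text{on }\{V\ge z_{i+2}\},\end{cases}\qquad\nu:=\mathbb E\bar\xi,\qquad\xi:=\bar\xi/\nu.$$

We have $1\le\nu\le e^{\varepsilon/2}$ and $e^{-\varepsilon/2}\le\bar\xi/\xi_0\le e^\varepsilon$. Hence $e^{-\varepsilon}\le\xi/\xi_0\le e^\varepsilon$. The kernel $\xi$ decreases strictly from each cell to the next, and its only atoms are its values on $E_i$ and $E_{i+1}$. Its pricing measure satisfies

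$$\frac{\mathbb Q_0(E_i)}{\mathbb Q(E_i)}=\nu e^{-\varepsilon/2},\qquad\frac{\mathbb Q_0(E_{i+1})}{\mathbb Q(E_{i+1})}=\nu.\tag{B.7}$$

*Step 3: a transfer.* Obtain $l'$ from $l$ by setting

$$l_i':=l_i+\frac t{\mathbb Q(E_i)},\qquad l_{i+1}':=l_{i+1}-\frac t{\mathbb Q(E_{i+1})}.$$

For small $t>0$ we can choose $k$ with $l_i'<k<\min\{l_{i+1}',k_0\}$. The payoffs $X_l$ and $X_{l'}$ have the same $\mathbb Q$-price.

Write $X_{l'}=h(\xi)$ with $h$ a nonincreasing step function. Choose $h$ so that its left and right limits are $l_i'$ and $l_{i-1}$ at $\xi|_{E_i}$, and $l_{i+2}$ and $l_{i+1}'$ at $\xi|_{E_{i+1}}$. For the belief $\mathbb P$, the interval $J$ of Lemma A.2 is then $[l_{i-1},l_i']$ on $E_i$, $[l_{i+1}',l_{i+2}]$ on $E_{i+1}$, and $\{X_{l'}\}$ elsewhere. It contains $X_l$ and excludes $k$, and its point closest to $k$ is $X_{l'}$.

We assumed that $\mathcal A$ does not backfire at level $k$ on any agent with belief $\mathbb P$ in this market. So Lemma A.2 gives $X_{l'}\in\mathcal A$. But (B.7) yields

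$$\Pi(l')-\Pi(l)=t\,\nu\,\theta^i\,(e^{-\varepsilon/2}-\theta)<0,$$

contradicting the minimality of $l$. This proves (B.5). □

### B.5 Proof of Theorem 5.1

#### B.5.1 Sufficiency

Let $g$ be concave, and put $\mathcal A':=\{X\in L:\int G^{\mathbb Q}_X\,dg\ge c\}$. Since $g(s)\ge s$, Lemma 2.2 with $\mathbb P$ replaced by $\mathbb Q$ shows that $\mathcal A'$ is a rule. The measure $dg$ is a mixture of a point mass at $0$ and uniform laws on intervals $[0,s]$. By (2.1), $\mathcal A'$ is put-monotone. An efficient payoff $G(V)$ has $\mathbb Q$-quantile function $G\circ w^{-1}$, so $\mathcal A'$ and $\mathcal A_\Phi$ have the same efficient members.

Consider an agent with belief $\mathbb P$ who can comply with $\mathcal A_\Phi$. Replacing $Z\in\mathcal A_\Phi$ by $G^{\mathbb P}_Z(V)$ preserves utility and acceptability. It strictly lowers the price unless $Z$ is efficient (Jin & Zhou, 2008; see Wei, 2018, Lemma A.2). Hence his value under $\mathcal A_\Phi$ is at most his value under $\mathcal A'$, and every response to $\mathcal A_\Phi$ is efficient.

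Section B.2.1, with $S=w(V)$, gives an efficient response to $\mathcal A'$. It follows that the two values agree, a response to $\mathcal A_\Phi$ exists, and every such response is also a response to $\mathcal A'$. Theorem 4.1 completes the argument.

#### B.5.2 Necessity

Suppose that $\mathcal A_\Phi$ is sound for all agents with belief $\mathbb P$ who can comply. We may assume $\Phi((0,1))>0$, since otherwise $g\equiv1$.

*Step 1: explicit responses.* We use the concave envelope method of Rogers (2009) and Wei (2018). Fix $0<\mu<1/K_\Phi$. Let

$$\varphi(z):=w(z)-\mu\Phi([0,z)),$$

and let $\hat\varphi$ be its concave envelope on $[0,1]$. Since $\varphi$ is upper semicontinuous, $\hat\varphi$ is continuous, agrees with $\varphi$ at $0$ and $1$, and is affine on each component of the open set $\{\hat\varphi>\varphi\}$. Put $y(z):=\hat\varphi'(z+)$.

The concave function $\varphi(1)-(1-\mu K_\Phi)(1-w)$ dominates $\varphi$, and hence $\hat\varphi$. Therefore

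$$(1-z)\,y(z)\ge\hat\varphi(1)-\hat\varphi(z)\ge(1-\mu K_\Phi)(1-w(z))>0.\tag{B.8}$$

For $h\in\mathcal H$, let $G:=h\circ y$, with $h(\infty):=0$. By (B.8), $G\le C(1+(1-w)^{-1/2})$, so $\int Gq\,dz<\infty$. As $G>0$ on $(0,1)$, (B.1) gives $0<\int G\,d\Phi<\infty$. Multiply $h$ by a constant so that $\int G\,d\Phi=c$, and set $x:=\int Gq\,dz$.

We claim that $G(V)$ is a response of the agent $(u_h,\mathbb P,x)$. It is admissible. If $H$ is the $\mathbb P$-quantile function of any admissible payoff, then (B.1) and (B.2) give

$$\begin{aligned}
\int_0^1Hy\,dz&=\int_{[0,1)}(\hat\varphi(1)-\hat\varphi)\,dH\le\int_{[0,1)}(\varphi(1)-\varphi)\,dH\\
&=\int_0^1Hq\,dz-\mu\int H\,d\Phi\le x-\mu c.
\end{aligned}$$

Equality holds for $H=G$, because $dG$ does not charge $\{\hat\varphi>\varphi\}$. Integrating $u_h(H)\le u_h(G)+y\,(H-G)$ proves the claim.

*Step 2: $y/q$ is nondecreasing.* Suppose instead that $y(z_1)>\lambda q(z_1)$ and $y(z_2)<\lambda q(z_2)$ for some $\lambda>0$ and $0<z_1<z_2<1$. By right continuity, these inequalities persist on right neighborhoods of $z_1$ and $z_2$. Define the linear functional

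$$\Lambda(f):=\int_0^1\big(f(y(z))-f(\lambda q(z))\big)q(z)\,dz.$$

Choose $y(z_2)<t<t'<\lambda q(z_2)$ and a smooth nonincreasing $f_+$ equal to $1$ on $(0,t]$ and $0$ on $[t',\infty)$. For some $r>0$,

$$f_+(y)\ge\mathbf 1_{[z_2,1)},\qquad f_+(\lambda q)\le\mathbf 1_{[z_2+r,1)}.$$

Hence $\Lambda(f_+)>0$. The same construction at $z_1$ gives $f_-$ with $\Lambda(f_-)<0$. Since $\Lambda(\psi)$ is finite, adding a nonnegative multiple of $f_+$ or $f_-$ to $\psi$ gives $h\in\mathcal H$ with $\Lambda(h)=0$.

Rescale $h$ as in Step 1. Then $h(\lambda\xi)$ has price $x$, so it is the agent's benchmark. The response $h(y(V))$ is below the benchmark for $V$ just to the right of $z_1$, and above it for $V$ just to the right of $z_2$. The benchmark is strictly increasing in $V$, so the response is an arbitrage. This contradicts soundness.

*Step 3: letting $\mu\to0$.* By Step 2, $\hat\varphi\circ w^{-1}$ is convex. Thus

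$$g_\mu(s):=\frac{s-\hat\varphi(w^{-1}(s))}{\mu}$$

is concave. It equals $g(s-)$ whenever $w^{-1}(s)\in(0,1)$ is a contact point, meaning a point where $\hat\varphi=\varphi$.

Every open subinterval of $(0,1)$ contains a contact point for all small $\mu$. Otherwise $\hat\varphi$ would be affine on it along a sequence $\mu\to0$. Since $|\hat\varphi-w|\le\mu$, the strictly concave function $w$ would be affine there too.

Approximate any three continuity points of $g$ in $(0,1)$ by images of contact points, and pass to the limit in the concavity inequality for $g_\mu$. This shows that $g$ is concave on a dense subset of $(0,1)$. As $g$ is monotone, it is concave on $(0,1)$. It is continuous at $0$ and $1$, so it is concave on $[0,1]$. □

### B.6 Proof of Proposition 5.3

The set $\mathcal A^*$ is a put-monotone rule, as in Section B.5.1. Let $X=G(V)\in\mathcal A^*$ be efficient, with $G=G_X^{\mathbb P}$. Since $G$ is nondecreasing and $q$ is decreasing, Chebyshev's integral inequality gives

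$$c\le\frac1{w(\alpha)}\int_0^\alpha Gq\,dz\le\frac1\alpha\int_0^\alpha G\,dz\le G(\alpha).$$

So $X$ satisfies both the ES and the VaR limit.

Conversely, let $X$ belong to a put-monotone rule whose efficient members all satisfy one of the two limits. For $\beta\in(\alpha,1)$, replace $G^{\mathbb Q}_X(w(V))$ by its $\mathbb Q$-average on $\{V<\beta\}$. The resulting payoff $Z$ is efficient, and $Z\succeq X$ by Jensen's inequality. Therefore

$$c\le-\mathrm{VaR}_\alpha(Z)=-\mathrm{ES}_\alpha(Z)=\frac1{w(\beta)}\int_0^{w(\beta)}G^{\mathbb Q}_X(s)\,ds.$$

Letting $\beta\downarrow\alpha$ gives $X\in\mathcal A^*$. □

### B.7 Proof of Proposition 5.4

Suppose that a solution $Z$ is an arbitrage at level $k$. Since $\mathbb Q$ is atomless, there are events $B\subset\{Z<Y<k\}$ and $C\subset\{Z>Y>k\}$ with

$$\mathbb E^{\mathbb Q}[(Y-Z)\mathbf 1_B]=\mathbb E^{\mathbb Q}[(Z-Y)\mathbf 1_C]>0.$$

Let $Z'$ equal $Y$ on $B\cup C$ and $Z$ elsewhere. Let $Y'$ equal $Z$ on $B\cup C$ and $Y$ elsewhere. Neither price changes. Since $Z'$ lies between $Z$ and $k$, Lemma A.1 gives $Z'\in\mathcal A$. Since $Y'\ne Y$ and $Y$ is the unique unconstrained maximizer,

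$$U(Z')-U(Z)=U(Y)-U(Y')>0.$$

This contradicts the optimality of $Z$. □
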